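\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{An Elementary Consistency Proof for the GPH-Filtered\\ Hannan--Rissanen Order Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Cai's theorem that a Hannan--Rissanen information criterion, applied to fractionally filtered data, selects the orders of an ARFIMA model consistently over a growing rectangle. We classify the candidates by their number of parameters. Those with more parameters than the true model are rejected by the penalty and one application of the Cauchy--Schwarz inequality, even when they are underfitted. The others form a fixed finite set, on which a law of large numbers suffices. The proof needs no exponential inequality, no covering argument and no uniform convergence to population variances. It also shows that the separation condition can be deleted from the theorem, and that bounded fourth moments can replace sub-Gaussian tails.
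\end{abstract}

\section{Introduction}

Cai \cite{Cai2026} selects the orders of an ARFIMA process by removing the long memory with a Geweke--Porter-Hudak (GPH) estimate \cite{GPH1983} and then minimizing a Hannan--Rissanen criterion \cite{HR1982} over
\[
    0\le p\le P_n,\qquad 0\le q\le Q_n .
\]
In contrast with the earlier result of Huang, Chan, Chen and Ing \cite{HCCI2022}, the consistency theorem of \cite{Cai2026} lets $P_n$ and $Q_n$ diverge. Its proof, the only one we know of, approximates every residual variance in the rectangle by a population value, using Bernstein inequalities for dependent data and a net on a sphere of growing dimension. The error is then compared with the smallest excess variance of an underfitted model. That gap can tend to zero, and a separation condition is imposed to control it.

Most of this work can be avoided by comparing $p+q$ with the true number of parameters $p_0+q_0$. If $p+q>p_0+q_0$, the candidate pays a larger penalty than the true model, so we only have to show that it does not fit appreciably better. This follows from taking the inner product of its residuals with the innovations. If $p+q\le p_0+q_0$, the candidate lies in a finite set that does not depend on $n$. No covariance matrix of dimension $P_n+Q_n$ appears, and the variance bound for a sum of uncorrelated variables takes the place of concentration.

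Several ingredients are borrowed. The selector, and the plan of replacing the filtered data and residuals by their ideal versions, are from \cite{Cai2026}. For nested models it is standard to treat the finitely many orders below the true one separately; see Csisz\'ar and Shields \cite{CS2000} and Mendes \cite{Mendes2026}. Our observation is that the same division works on the ARMA rectangle, where the underfitted set grows with $n$. Mean-square analysis of a long autoregression goes back to Berk \cite{Berk1974} and Lewis and Reinsel \cite{LR1985}. Summation by parts is a familiar tool for fractional filters, whose truncated and untruncated forms are compared by Robinson \cite{Robinson2005}. The coprimeness argument in Lemma \ref{lem:fixed} is the classical one, also used in \cite[Lemma 5.1]{Cai2026}. All of these steps are proved below.

We keep the notation of \cite{Cai2026}. Let $(Y_t)_{t\in\mathbb Z}$ be the second-order stationary ARFIMA process given by
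\begin{equation}
    X_t=(1-B)^{d_0}Y_t,\qquad \Phi_0(B)X_t=\Theta_0(B)\varepsilon_t,
\end{equation}
where $\Phi_0(z)=1-\sum_{j=1}^{p_0}\alpha_{0,j}z^j$ and $\Theta_0(z)=1+\sum_{k=1}^{q_0}\beta_{0,k}z^k$.

\begin{assumption}\label{ass:model}
The model has these properties.
\begin{enumerate}[label=(\roman*)]
    \item $|d_0|<1/2$.
    \item $\Phi_0$ and $\Theta_0$ have exact degrees $p_0$ and $q_0$, no common zero, and no zero in $|z|\le1$.
    \item The $\varepsilon_t$ are independent, with $\E\varepsilon_t=0$, $\E\varepsilon_t^2=\sigma_\varepsilon^2>0$ and $\mu_4=\sup_t\E\varepsilon_t^4<\infty$.
\end{enumerate}
\end{assumption}

We use the following textbook consequences \cite[Chapters 3, 4 and Section 13.2]{BD1991}. There are expansions
\begin{equation}\label{eq:expansions}
    X_t=\sum_{\ell\ge0}\psi_\ell\varepsilon_{t-\ell},
    \qquad
    X_t=\sum_{\ell\ge1}\varphi_{0,\ell}X_{t-\ell}+\varepsilon_t
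\end{equation}
with geometrically decaying coefficients. The spectral density $f_X$ is bounded above and away from zero, and $f_Y(\lambda)=|1-e^{-i\lambda}|^{-2d_0}f_X(\lambda)$. Put
\begin{equation}
    \tau_{h,t}=\sum_{\ell>h}\varphi_{0,\ell}X_{t-\ell},
    \qquad
    \eta_h=\|\tau_{h,t}\|_{L^2},
    \qquad
    M_n=\max(P_n,Q_n,1),
\end{equation}
so that $\eta_h$ decays geometrically. The bounds $P_n,Q_n$ are deterministic, and the rectangle is assumed to contain $(p_0,q_0)$ for all large $n$. The letters $c,C$ denote positive constants that do not depend on $n$, on time or on lags.

Section \ref{sec:main} recalls the selector and states the theorem. Section \ref{sec:approx} bounds the errors of the two preliminary stages, and Section \ref{sec:proof} compares the candidates.

\section{The selector and main result}\label{sec:main}

\subsection{Preliminary filtering}

Let $\widetilde d$ be an estimator satisfying the preliminary rate condition
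\begin{equation}\label{eq:rate}
    |\widetilde d-d_0|=O_p(a_{d,n}),\qquad a_{d,n}\to0,
\end{equation}
for a deterministic sequence $a_{d,n}$. This is also a hypothesis of \cite[Theorem 2.2]{Cai2026}, where $\widetilde d$ is the GPH estimator with $m_n$ frequencies and $a_{d,n}=m_n^{-1/2}+m_n^2n^{-2}$. For Gaussian innovations, that rate is established in \cite{HDB1998} when $m_n\to\infty$ and $m_n\log m_n/n\to0$. No other property of $\widetilde d$ is used.

The filtered series is
\begin{equation}\label{eq:filter}
    \widetilde X_t=\sum_{0\le j<T}b_j(\widetilde d)Y_{t-j}
    \quad(1\le t\le n),
    \qquad
    b_j(d)=\prod_{i=1}^{j}\Bigl(1-\frac{1+d}{i}\Bigr),
\end{equation}
where $b_j(d)$ is the coefficient of $z^j$ in $(1-z)^d$. We allow both readings of $(1-B)^{\widetilde d}Y_t$: the full filter $T=\infty$, and the filter $T=t$ that uses only $Y_1,\dots,Y_t$. For $T=\infty$, the proof of Lemma \ref{lem:filter} shows that the series converges in mean square on the event $|\widetilde d-d_0|\le1/8$. This event has probability tending to one, so the definition outside it does not matter.

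\subsection{Hannan--Rissanen criterion}

Choose a deterministic order $h=h_n\ge1$. All regressions use a trimmed sample $\mathcal I_n=\{t_N,\dots,n\}$ of size $N\asymp n$ on which every required lag is available, that is, $t_N>\max(P_n,Q_n+h)$. Let $\widehat\varphi\in\R^h$ be a least-squares coefficient vector for the regression of $\widetilde X_t$ on $\widetilde X_{t-1},\dots,\widetilde X_{t-h}$ over $\mathcal I_n$. The residuals are computed on an enlarged range:
\begin{equation}
    \widetilde e_t=\widetilde X_t-\sum_{\ell=1}^h\widehat\varphi_\ell\widetilde X_{t-\ell},
    \qquad t\in\mathcal J_n=\{h+1,\dots,n\}.
\end{equation}
For $\gamma=(a_1,\dots,a_p,c_1,\dots,c_q)^\top$, set
\begin{equation}
    \widetilde R_t(\gamma)=\widetilde X_t-\sum_{j=1}^pa_j\widetilde X_{t-j}+\sum_{k=1}^qc_k\widetilde e_{t-k},
    \qquad
    \widehat\sigma_n^2(p,q)=\min_{\|\gamma\|_2\le K}\frac1N\sum_{t\in\mathcal I_n}\widetilde R_t(\gamma)^2 .
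\end{equation}
The radius $K$ is fixed and satisfies $K\ge\|\gamma_0\|_2$, where
\[
    \gamma_0=(\alpha_{0,1},\dots,\alpha_{0,p_0},-\beta_{0,1},\dots,-\beta_{0,q_0})^\top .
\]
Given a deterministic penalty $\pi_n>0$, the selector $(\widehat p_n,\widehat q_n)$ is any minimizer over the rectangle of
\begin{equation}
    \mathrm{HIC}_n(p,q)=\log\widehat\sigma_n^2(p,q)+(p+q)\pi_n .
\end{equation}

\subsection{Main theorem}

The error scales of the filter, the residuals and the criterion are, respectively,
\begin{equation}
    \rho_n=a_{d,n}+(\log n/n)^{1/2},
    \qquad
    r_n=h_n^{1/2}\rho_n+\eta_{h_n},
    \qquad
    \zeta_n=M_n^{1/2}r_n .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:model} and \eqref{eq:rate} hold, and that
\begin{equation}\label{eq:window}
    h_n^2/n\to0,\qquad \zeta_n/\pi_n\to0,\qquad \pi_n\to0 .
\end{equation}
Then $\Pp\{(\widehat p_n,\widehat q_n)=(p_0,q_0)\}\to1$.
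\end{theorem}

This contains \cite[Theorem 2.2]{Cai2026}. The innovations there are sub-Gaussian (uniformly in $t$, as the constants in its Lemma 4.1 require), so $\mu_4<\infty$. Its Assumption 4.3 includes $h_n^2\log n/n\to0$. Its penalty window is
\begin{equation}\label{eq:old-window}
    \omega_n/\pi_n\to0,\qquad M_n\pi_n/\Delta_n\to0,\qquad \pi_n\to0,
\end{equation}
where $\Delta_n$ is the least excess log population variance of a candidate with $p<p_0$ or $q<q_0$, and
\begin{align*}
    \omega_n&=(M_n\log n/N)^{1/2}+M_n^{1/2}r_{e,n}+M_nr_{e,n}^2,\\
    r_{e,n}&=h_n^{1/2}a_{d,n}\log n+\eta_{h_n}+(h_n\log n/n)^{1/2}.
\end{align*}
For $n\ge3$ we have $r_n\le r_{e,n}$, hence $\zeta_n\le\omega_n$, and \eqref{eq:window} follows.

The middle condition in \eqref{eq:old-window}, which we do not need, is a real restriction. If $q_0\ge1$ and $K^2\ge\sum_\ell\varphi_{0,\ell}^2$, the candidate $(P_n,0)$ gives $\Delta_n\le\eta_{P_n}^2/\sigma_\varepsilon^2$, and \eqref{eq:old-window} then forces $P_n=O(\log n)$. With $a_{d,n}\asymp n^{-2/5}$, Theorem \ref{thm:main} allows, for example, $h_n\asymp\log^2n$, $P_n=Q_n\asymp n^{1/2}$ and $\pi_n=n^{-1/10}$. Neither theorem covers penalties of order $\log n/n$.

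\section{Approximation theory}\label{sec:approx}

The hypotheses of Theorem \ref{thm:main} are in force from now on; in particular $\rho_n\le r_n\le\zeta_n\to0$. For a finite set of times $\mathcal J$, put
\[
    \|u\|_{\mathcal J}^2=\frac1N\sum_{t\in\mathcal J}u_t^2,
    \qquad
    \|u\|_N=\|u\|_{\mathcal I_n},
    \qquad
    \langle u,v\rangle_N=\frac1N\sum_{t\in\mathcal I_n}u_tv_t .
\]
We shall bound
\[
    D_X=\|\widetilde X-X\|_{\{1,\dots,n\}},
    \qquad
    D_e=\|\widetilde e-\varepsilon\|_{\mathcal J_n}.
\]
These two norms run over all available times, so they also bound the error in every lagged regressor.

\subsection{Sample covariances}

One variance computation controls all the sample covariances that we need.

\begin{lemma}\label{lem:cov}
Let $\mathcal J$ be $\mathcal I_n$ or $\mathcal J_n$. Consider a vector or matrix with $k=k_n$ entries of the form
\[
    \frac1{|\mathcal J|}\sum_{t\in\mathcal J}(U_tV_t-\E U_tV_t),
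\]
where each of $U,V$ is $X$ or $\varepsilon$ at some deterministic lag. Its Euclidean (Frobenius) norm is $O_p\{(k/n)^{1/2}\}$.
\end{lemma}

\begin{proof}
For fixed $i\le j$, the variables $\varepsilon_{t-i}\varepsilon_{t-j}$, $t\in\mathbb Z$, are uncorrelated. Indeed, for $i=j$ they are independent. For $i<j$ they are centered, and the latest innovation in a product of two distinct ones occurs exactly once. Their centered average over $\mathcal J$ therefore has $L^2$ norm at most $(\mu_4/N)^{1/2}$. Expand $U$ and $V$ in the innovations by \eqref{eq:expansions}. By Minkowski's inequality, each entry has $L^2$ norm at most $(\sum_\ell|\psi_\ell|)^2(\mu_4/N)^{1/2}$. The expected sum of squares of the entries is thus at most $Ck/n$, and Markov's inequality applies.
\end{proof}

In particular, $\|\varepsilon\|_N\to\sigma_\varepsilon$ in probability.

\subsection{Fractional-filtering error}

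Summation by parts turns the filter into an absolutely convergent series, to which the mean value theorem applies term by term.

\begin{lemma}\label{lem:filter}
$D_X=O_p(\rho_n)$.
\end{lemma}

\begin{proof}
Let $S_{t,j}=Y_t+\dots+Y_{t-j+1}$. Since $f_Y(\lambda)\le C|\lambda|^{-2d_0}$,
\begin{equation}\label{eq:partial-sums}
    \E S_{t,j}^2\le C\int_0^\pi\min(j^2,\lambda^{-2})\lambda^{-2d_0}\,d\lambda\le Cj^{1+2d_0}.
\end{equation}
For $j\ge1$ put $w_j(d)=b_{j-1}(d)-b_j(d)=(1+d)b_{j-1}(d)/j$. If $|d-d_0|\le1/8$, the $i$th factor of the product in \eqref{eq:filter} lies between $3/16$ and $e^{-(1+d)/i}$ for every $i\ge2$. Hence, uniformly in such $d$,
\begin{equation}\label{eq:coefficients}
    |b_j(d)|+j|w_j(d)|\le Cj^{-1-d},
    \qquad
    |w_j'(d)|\le Cj^{-2-d}(1+\log j)\le Cj^{-7/4-d_0},
\end{equation}
where the derivative is bounded by the product rule. Substituting $b_i=\sum_{j>i}w_j$ gives, for finite $T$,
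\begin{equation}\label{eq:abel}
    \sum_{0\le i<T}b_i(d)Y_{t-i}=\sum_{j\ge1}w_j(d)S_{t,j\wedge T}.
\end{equation}
By \eqref{eq:partial-sums} and \eqref{eq:coefficients}, the supremum over $|d-d_0|\le1/8$ of the absolute value of the $j$th term on the right has $L^2$ norm at most $Cj^{-11/8}$, whatever $T$ is. So both sides converge in mean square as $T\to\infty$, in the supremum norm over these $d$, and \eqref{eq:abel} holds for $T=\infty$ too. In particular, $X_t=\sum_jw_j(d_0)S_{t,j}$.

On the event $|\widetilde d-d_0|\le1/8$, the mean value theorem now gives $|\widetilde X_t-X_t|\le|\widetilde d-d_0|\,G_t+H_t$, where
\[
    G_t=C\sum_{j\ge1}j^{-7/4-d_0}|S_{t,j\wedge T}|,
    \qquad
    H_t=C\sum_{j>T}j^{-2-d_0}|S_{t,j}-S_{t,T}|,
\]
and $H_t=0$ if $T=\infty$. By \eqref{eq:partial-sums},
\[
    \|G_t\|_{L^2}\le C\sum_{j\ge1}j^{-5/4}\le C,
    \qquad
    \|H_t\|_{L^2}\le C\sum_{j>t}j^{-3/2}\le Ct^{-1/2}.
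\]
Summing the squares over $1\le t\le n$ yields $D_X=O_p(a_{d,n})+O_p\{(\log n/n)^{1/2}\}$.
\end{proof}

\subsection{Hannan--Rissanen residual error}

The long autoregression is controlled by the orthogonality of its residuals to its regressors.

\begin{lemma}\label{lem:residual}
$D_e=O_p(r_n)$.
\end{lemma}

\begin{proof}
For $v\in\R^h$, write $v(B)=\sum_{\ell=1}^hv_\ell B^\ell$. The triangle inequality gives
\begin{equation}\label{eq:lag-error}
    \|v(B)(\widetilde X-X)\|_{\mathcal J_n}\le\|v\|_1D_X\le h^{1/2}D_X\|v\|_2,
\end{equation}
and $h^{1/2}D_X=O_p(r_n)=o_p(1)$ by Lemma \ref{lem:filter}. The covariance matrix of $(X_{t-1},\dots,X_{t-h})$ has its eigenvalues in $[2\pi\min f_X,2\pi\max f_X]$. By Lemma \ref{lem:cov} with $k=h^2$, its sample versions over $\mathcal I_n$ and $\mathcal J_n$ differ from it by $O_p(h/n^{1/2})=o_p(1)$ in norm. Together with \eqref{eq:lag-error}, this shows that, with probability tending to one,
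\begin{equation}\label{eq:equivalence}
    c\|v\|_2\le\|v(B)\widetilde X\|_N\le\|v(B)\widetilde X\|_{\mathcal J_n}\le C\|v\|_2
    \qquad\text{for all }v\in\R^h .
\end{equation}

Work on this event, and take $v=\widehat\varphi-\varphi$, where $\varphi=(\varphi_{0,1},\dots,\varphi_{0,h})^\top$. By \eqref{eq:expansions},
\begin{equation}\label{eq:decomposition}
    \widetilde e=\varepsilon+u-v(B)\widetilde X,
    \qquad
    u=\tau_h+\{1-\varphi(B)\}(\widetilde X-X).
\end{equation}
Since $\|\varphi\|_1\le C$, we have $\|u\|_{\mathcal J_n}\le\|\tau_h\|_{\mathcal J_n}+CD_X=O_p(r_n)$. The normal equations give $\langle\widetilde e,v(B)\widetilde X\rangle_N=0$, so
\begin{align*}
    c^2\|v\|_2^2\le\|v(B)\widetilde X\|_N^2
    &=\langle\varepsilon,v(B)X\rangle_N+\langle\varepsilon,v(B)(\widetilde X-X)\rangle_N+\langle u,v(B)\widetilde X\rangle_N\\
    &\le\|v\|_2\Bigl[O_p\{(h/n)^{1/2}\}+\|\varepsilon\|_N\,h^{1/2}D_X+C\|u\|_N\Bigr].
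\end{align*}
The three terms were bounded by Cauchy--Schwarz and, in turn, Lemma \ref{lem:cov} with $k=h$, \eqref{eq:lag-error} and \eqref{eq:equivalence}. Thus $\|v\|_2=O_p(r_n)$, and \eqref{eq:decomposition} gives $D_e\le\|u\|_{\mathcal J_n}+C\|v\|_2=O_p(r_n)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

For any order $(p,q)$, define the ideal residual and its smallest empirical norm by
\[
    R_t(\gamma)=X_t-\sum_{j=1}^pa_jX_{t-j}+\sum_{k=1}^qc_k\varepsilon_{t-k},
    \qquad
    \overline\sigma_n(p,q)=\min_{\|\gamma\|_2\le K}\|R(\gamma)\|_N .
\]
Inside the rectangle, $\|\widetilde R(\gamma)-R(\gamma)\|_N\le(1+\|\gamma\|_1)\max(D_X,D_e)$ and $\|\gamma\|_1\le K(2M_n)^{1/2}$. Lemmas \ref{lem:filter} and \ref{lem:residual} therefore give
\begin{equation}\label{eq:transfer}
    \max_{p\le P_n,\,q\le Q_n}|\widehat\sigma_n(p,q)-\overline\sigma_n(p,q)|=O_p(\zeta_n).
\end{equation}

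\subsection{A common lower bound and separation at a fixed order}

The first lemma says that no candidate fits appreciably better than the true one.

\begin{lemma}\label{lem:floor}
We have
\[
    \|\varepsilon\|_N-O_p(\zeta_n)
    \le\min_{p\le P_n,\,q\le Q_n}\widehat\sigma_n(p,q)
    \le\widehat\sigma_n(p_0,q_0)
    \le\|\varepsilon\|_N+O_p(\zeta_n).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:transfer}, it suffices to prove this for $\overline\sigma_n$. The last inequality holds because $R(\gamma_0)=\varepsilon$. For the first, let
\[
    Z_t=(X_{t-1},\dots,X_{t-P_n},-\varepsilon_{t-1},\dots,-\varepsilon_{t-Q_n})^\top,
    \qquad
    W_n=\frac1N\sum_{t\in\mathcal I_n}\varepsilon_tZ_t .
\]
Since $\E\varepsilon_tZ_t=0$, Lemma \ref{lem:cov} gives $\|W_n\|_2=O_p\{(M_n/n)^{1/2}\}=O_p(\zeta_n)$. Take any candidate and any $\gamma$ with $\|\gamma\|_2\le K$, and pad the two blocks of $\gamma$ and of $\gamma_0$ with zeros to lengths $P_n$ and $Q_n$. Then $R_t(\gamma)=\varepsilon_t+(\gamma_0-\gamma)^\top Z_t$, and so
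\[
    \|\varepsilon\|_N\|R(\gamma)\|_N
    \ge\langle\varepsilon,R(\gamma)\rangle_N
    =\|\varepsilon\|_N^2+(\gamma_0-\gamma)^\top W_n
    \ge\|\varepsilon\|_N^2-2K\|W_n\|_2 .
\]
The right side does not depend on $p$, $q$ or $\gamma$. Divide by $\|\varepsilon\|_N$, which tends to $\sigma_\varepsilon>0$ in probability.
\end{proof}

The second lemma concerns a single order that does not vary with $n$.

\begin{lemma}\label{lem:fixed}
Fix $(p,q)$ with $p<p_0$ or $q<q_0$. Then $\overline\sigma_n^2(p,q)$ converges in probability to a constant greater than $\sigma_\varepsilon^2$.
\end{lemma}

\begin{proof}
The function $\|R(\gamma)\|_N^2$ is a quadratic polynomial in $\gamma$. By Lemma \ref{lem:cov}, its finitely many coefficients converge in probability to those of $\E R_t(\gamma)^2$. Hence $\overline\sigma_n^2(p,q)\to\E R_t(\gamma_*)^2$, where $\gamma_*$ minimizes $\E R_t(\gamma)^2$ on the compact ball. Form $\Phi(z)=1-\sum_ja_jz^j$ and $\Theta(z)=1-\sum_kc_kz^k$ from the entries of $\gamma_*$. Then
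\[
    R_t(\gamma_*)=\varepsilon_t+A(B)\varepsilon_t,
    \qquad
    A(z)=\frac{\Phi(z)\Theta_0(z)}{\Phi_0(z)}-\Theta(z)=\sum_{\ell\ge1}A_\ell z^\ell,
\]
so the limit is $\sigma_\varepsilon^2(1+\sum_\ell A_\ell^2)$. If $A$ were zero, we would have $\Phi\Theta_0=\Theta\Phi_0$. By coprimeness, $\Phi_0$ would divide $\Phi$ and $\Theta_0$ would divide $\Theta$. As $\Phi$ and $\Theta$ are nonzero, this would force $p\ge p_0$ and $q\ge q_0$.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:main}}

By Lemma \ref{lem:floor}, $\widehat\sigma_n(p_0,q_0)$ and the minimum of $\widehat\sigma_n$ over the rectangle both tend to $\sigma_\varepsilon>0$ in probability, and they differ by $O_p(\zeta_n)$. Their logarithms therefore also differ by $O_p(\zeta_n)$. Simultaneously for all candidates with $p+q>p_0+q_0$, it follows that
\begin{equation}\label{eq:large}
    \mathrm{HIC}_n(p,q)-\mathrm{HIC}_n(p_0,q_0)\ge\pi_n-O_p(\zeta_n)=\pi_n\{1-o_p(1)\}.
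\end{equation}

Every other incorrect candidate lies in the fixed finite set
\[
    \{(p,q):p+q\le p_0+q_0\}\setminus\{(p_0,q_0)\},
\]
each member of which has $p<p_0$ or $q<q_0$. By Lemma \ref{lem:fixed} and \eqref{eq:transfer}, there is a constant $\delta>0$ such that, simultaneously for these candidates,
\begin{equation}\label{eq:small}
    \mathrm{HIC}_n(p,q)-\mathrm{HIC}_n(p_0,q_0)\ge\delta-o_p(1)-(p_0+q_0)\pi_n=\delta-o_p(1).
\end{equation}
With probability tending to one, the right sides of \eqref{eq:large} and \eqref{eq:small} are both positive, and then $(p_0,q_0)$ is the unique minimizer of $\mathrm{HIC}_n$. \qed

\end{document}
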